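\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\begin{document}

\title{Contagion across States in Markets with Imperfectly Discerning Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the competitive market of Antler and Spiegler (2024), consumers with coarse models pool different states, so a shock to one state moves prices in others. We ask how far it can travel when add-ons are mutually beneficial. Shocks travel only from higher to lower prices. Hence, with finitely many states, there is at most one interior equilibrium, however large the maximal sensitivity $\kappa$ of consumers' average latent payoff to the price. But shocks can grow on the way down. With $k\geq3$ mutually non-nested cognitive types, there are environments in which arbitrarily small and rare shocks move prices by a fixed amount with a fixed probability if and only if $\kappa>k/(k-2)$. A population is immune for every $\kappa$ if and only if it has no three mutually non-nested types. We also show that adding a type can raise social surplus, even when rational consumers are present.
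\end{abstract}

\newpage

\section{Introduction}

When consumers are rational and prices reveal the state, a competitive market can be solved one state at a time. What would have happened in a remote contingency has no bearing on today's price. An analyst who misdescribes a rare state makes a wrong prediction in that state alone.

Antler and Spiegler (2024, henceforth AS) show that this separability is lost when consumers are imperfectly discerning. In their model, a product comes with a latent add-on, whose average size depends on the state and on which firms enter. Each cognitive type attends to some of the state variables and averages over the rest. The type with the highest willingness to pay sets the price. Since different types pool different states, chains can form. A shock changes the price in one state, and with it the pool of active firms. This changes the forecast of a second type, who sets the price in a second state, and so on.

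This paper asks how far such a chain can carry a shock. Can a change in fundamentals that is both tiny and improbable have a substantial effect on prices in ordinary states?

The answer depends on the \emph{strength of selection} $\kappa$, the maximal rate at which consumers' average latent payoff responds to the price through entry. AS specify $\kappa=\frac12$. Their analysis rests on a contraction argument, which extends to $\kappa<1$. When add-ons benefit both parties, there is no economic reason to stop there. The rational-expectations price is unique for every $\kappa$, and $\kappa$ exceeds one when consumers get a large enough share of the latent surplus, or when the surplus is split equally and firm types have a Pareto distribution. We focus on mutually beneficial add-ons, with a general distribution of firm types and a general division of the surplus.

Our first result is that chains have a direction. The consumer who buys in a given state pools it only with states whose price is at least as high. A shock therefore never reaches states priced above those it hits. With finitely many states, the equilibrium equation has a unique solution however large $\kappa$ is, and a descending-price procedure finds it.

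Our main result is a sharp threshold for contagion. Suppose there are $k\geq3$ non-rational types, none of whose models contains another. If
\[
\kappa\leq\frac{k}{k-2},
\]
a shock that is small on average has a small average effect on prices, uniformly over state spaces. If the inequality fails, there are environments in which an arbitrarily small shock, confined to an arbitrarily unlikely event, moves prices by a fixed amount with a fixed probability. These environments use a fixed number of state variables, which take more values as the shock shrinks. With an equal split and Pareto-distributed firm types (shifted to start at zero), contagion is possible exactly when the number of non-rational types exceeds twice the Pareto index.

We also identify the populations that are safe for every $\kappa$. They are those that can be divided into two groups, each ordered by sophistication. Any three mutually non-nested models make contagion possible when $\kappa>3$, whichever other types are present.

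Finally, spillovers matter even in the AS specification of mutually beneficial add-ons. When rational consumers are present, adding types weakly raises the expected price as long as there are at most four non-rational types in total. A fifth can lower the expected price and raise social surplus. This qualifies a welfare result in AS.

\section{The Model}

We use the model of AS, with two of its functional-form assumptions relaxed. An \emph{environment} consists of a finite state space $\Theta=\Theta_1\times\cdots\times\Theta_n$, a full-support distribution $\mu$, and a one-to-one function $S:\Theta\to\mathbb{R}_{++}$, the potential add-on.\bigskip

\noindent\textit{Supply}

\noindent Firm types $\pi$ follow a distribution $F$ on $(0,\bar\pi)$, $\bar\pi\leq\infty$, with a finite mean and a continuous positive density. At the price $\phi$, a type-$\pi$ firm earns $\phi-c+\pi S(\theta)$, and it enters when this is non-negative. Let $e(t)=E(\pi\mid\pi\geq t)$ for $t<\bar\pi$, and $e(t)=\bar\pi$ otherwise. When $S(\theta)=s$, the average add-on among active firms is
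\[
Q(s,\phi)=s\,e\!\left(\frac{c-\phi}{s}\right).
\]
It is continuous, and weakly decreasing in $\phi$ because a higher price draws in lower types.\bigskip

\noindent\textit{Demand}

\noindent A consumer who buys from a type-$\pi$ firm obtains $v^*-\phi+\lambda\pi S(\theta)$. The add-on is exploitative if $\lambda<0$ and mutually beneficial if $\lambda>0$. A cognitive type is a set $M\subseteq\{1,\dots,n\}$, and $\mathcal M$ is the non-empty set of types in the market. Each type is numerous enough to absorb the entire supply. The type $\{1,\dots,n\}$ is \emph{rational}. We write $E_M$ for expectation conditional on $\theta_M$.\bigskip

\noindent\textit{Equilibrium}

\noindent Like AS, we study the limit in which differences in consumers' bare valuations vanish. In that limit, type $M$ reads $\theta_M$ from the price, and the price equals the highest willingness to pay, or \emph{bid}:
\begin{equation}\label{eq}
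h=\max_{M\in\mathcal M}b_M,\qquad b_M=v^*+\lambda E_M\bar q,\qquad \bar q(\theta)=Q(S(\theta),h(\theta)).
\end{equation}
We take this system as the definition of equilibrium. A solution $h$ is an \emph{interior equilibrium} if the entry cutoff $(c-h(\theta))/S(\theta)$ lies in $(0,\bar\pi)$ in every state. When $F=U[0,1]$, the cases $\lambda=-1$ and $\lambda=1$ give the Bellman and quasi-Bellman equations of AS.

The \emph{strength of selection} is
\[
\kappa=|\lambda|\sup_{0<t<\bar\pi}e'(t).
\]
We assume throughout that $\kappa$ is finite, and that $\kappa<1$ if $\lambda<0$. For the uniform distribution, $\kappa=|\lambda|/2$. For the Pareto distribution $F(t)=1-(1+t)^{-\alpha}$ with $\alpha>1$, we have $\kappa=|\lambda|\alpha/(\alpha-1)$.

In constructions we first use \emph{degenerate} environments, where $\mu$ may lack full support and $S$ need not be one-to-one. We then impose (\ref{eq}) on the support of $\mu$. Lemma \ref{perturb} in the Appendix converts these examples into proper environments.

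\subsection{Shocks and the Rational Expectations Benchmark}

Fix $\Theta,\mu,\mathcal M$, and let $h$ and $h'$ solve (\ref{eq}) for $S$ and $S'$. Define the price effect and the direct effect of the shock by
\[
d=h-h',\qquad \xi=\lambda\left[Q(S,h')-Q(S',h')\right].
\]
The direct effect vanishes wherever $S=S'$. The total change in consumers' latent payoff is
\begin{equation}\label{x}
x=\lambda(\bar q-\bar q')=\xi-\gamma d,
\end{equation}
where $\gamma=-\lambda[Q(S,h)-Q(S,h')]/d$, and $\gamma=0$ when $d=0$. The function $\gamma$ takes values in $[0,\kappa]$ if $\lambda>0$, and in $[-\kappa,0]$ if $\lambda<0$.

If all consumers are rational, then $d=x$, so $d=\xi/(1+\gamma)$. The shock stays in the states that it hits. With beneficial add-ons, selection dampens it there.

\section{Analysis}

A \emph{cell} of type $M$ is the set of states that share some value of $\theta_M$. We treat cells of different types as distinct even if they contain the same states. The bid $b_M$ is constant on each cell $C$ of $M$, and we denote this constant by $b_C$.

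The bid $b_C$ averages over the states in $C$, and it is also submitted in each of them. Hence $h\geq b_C$ throughout $C$. The following lemma puts this ordering in a form that lets us compare two equilibria.

\begin{lemma}\label{rank}
Attach numbers $b_C,b'_C$ to every cell, and let $h(\theta)=\max_{C\ni\theta}b_C$ and $h'(\theta)=\max_{C\ni\theta}b'_C$. Put $Y_C=b_C-b'_C$ and $B_C=\max\{b_C,b'_C\}$. Rank all cells by $B_C$, breaking ties in a fixed way, and let $C(\theta)$ be the highest-ranked cell containing $\theta$. Then
\[
B_{C(\theta)}=\max\{h(\theta),h'(\theta)\}\quad\text{and}\quad h(\theta)-h'(\theta)=\tau(\theta)Y_{C(\theta)}
\]
for some $\tau(\theta)\in[0,1]$.
\end{lemma}

\begin{proof}
The first equality exchanges two maxima. Let $C=C(\theta)$. If $b_C\geq b'_C$, then $h(\theta)=b_C\geq h'(\theta)\geq b'_C$, so $0\leq h(\theta)-h'(\theta)\leq Y_C$. The other case is symmetric.
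\end{proof}

Now consider a \emph{descending procedure}. Let $A$ be the set of states that have been priced, initially empty. For each cell $C\not\subseteq A$, solve the scalar equation $t=R_C(t)$, where
\[
R_C(t)=v^*+\lambda\sum_{\theta\in C\cap A}\mu(\theta\mid C)Q(S(\theta),h(\theta))+\lambda\sum_{\theta\in C\setminus A}\mu(\theta\mid C)Q(S(\theta),t).
\]
Select a cell with the largest root, and assign that root as the price of all its unpriced states. Repeat until every state is priced.

\begin{proposition}\label{unique}
The following hold in every environment, degenerate or not.

\noindent$(i)$ System (\ref{eq}) has exactly one solution, and the descending procedure finds it. In particular, there is at most one interior equilibrium.

\noindent$(ii)$ Let $h,h'$ be the solutions for $S,S'$, and let $t\in\mathbb R$. If $S=S'$ in all states where $\max\{h,h'\}>t$, then $h=h'$ in all those states.
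\end{proposition}

\begin{proof}
We prove $(ii)$ for arbitrary solutions. Apply Lemma \ref{rank} to their bids, so that $Y_C=E(x\mid C)$. Suppose some cell has $B_C>t$ and $Y_C\neq0$, and take the highest-ranked such cell. Every $\theta\in C$ has $\max\{h(\theta),h'(\theta)\}\geq B_C>t$, so $\xi(\theta)=0$. If $C(\theta)\neq C$, then $C(\theta)$ outranks $C$, so $d(\theta)=0$. Averaging (\ref{x}) over $C$ gives
\[
Y_C\Big[1+\sum_{\theta:\,C(\theta)=C}\mu(\theta\mid C)\gamma(\theta)\tau(\theta)\Big]=0.
\]
The bracket is positive, a contradiction. Thus $Y_C=0$ whenever $B_C>t$, and Lemma \ref{rank} gives $(ii)$. Taking $S=S'$ and $t$ low enough yields uniqueness.

For existence, note that $t-R_C(t)$ is continuous and increasing, with slope at least $1$ if $\lambda>0$ and at least $1-\kappa$ if $\lambda<0$. So it has a unique root. Let $t_j$ be the price assigned in round $j$. Every cell considered in that round satisfies $R_C(t_j)\leq t_j$, and pricing states at $t_j$ leaves $R_C(t_j)$ unchanged. Therefore $t_{j+1}\leq t_j$. If the last states of $C$ are priced in round $j$, its final bid is $R_C(t_j)\leq t_j=\min_Ch$, with equality for the selected cell. Hence no bid exceeds the price in any state, and some bid equals it.
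\end{proof}

From now on we assume $\lambda>0$ and $D=c-v^*>0$. The second condition is necessary for interior equilibrium, in which all bids lie in $(v^*,c)$.

\subsection{An Illustrative Example: A Ladder of States}

Proposition \ref{unique} rules out feedback loops across price levels. A shock can nevertheless grow as it descends. This sub-section explains the mechanism, and the Appendix gives the complete construction.

Let $F$ be uniform and let the types be $\{1\},\dots,\{k\}$, with $k\geq3$. States are arranged on rungs $j=0,\dots,L$. Rung $j$ has $k$ states $(j,i)$, each with probability proportional to $\beta^j$. In state $(j,i)$, the variable $\theta_i$ equals $j$ and all others equal $j-1$. Thus type $\{i\}$ pools one state on rung $j$ with $k-1$ states on rung $j+1$. The lower state has weight
\[
a=\frac{1}{1+(k-1)\beta}.
\]
Suppose the average add-on on rung $j$ is $q_j$, increasing in $j$. For $j<L$, type $\{i\}$ then buys in state $(j,i)$ at the price $v^*+\lambda[aq_j+(1-a)q_{j+1}]$.

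Apply a shock to the top rung that preserves this order. For $j<L-1$, the price changes satisfy $d_j=-\kappa[ad_j+(1-a)d_{j+1}]$, that is,
\[
d_j=-\frac{\kappa(1-a)}{1+\kappa a}\,d_{j+1}.
\]
A higher price on one rung lowers quality there. This lowers the price on the rung below, where quality rises. The alternating effect grows in size if $\kappa(1-2a)>1$. It reaches increasingly likely events if $\beta<1$, which means $a>1/k$. The two requirements are compatible exactly when $\kappa>k/(k-2)$.

\subsection{Characterization Results}

We now show that no arrangement of $k$ types produces contagion at a lower value of $\kappa$. Fix $F,\lambda,v^*,c$. Given a compact interval $I\subset\mathbb R_{++}$, a \emph{pair on} $I$ consists of environments $(\Theta,\mu,S)$ and $(\Theta,\mu,S')$ that have interior equilibria $h$ and $h'$, where $S$ and $S'$ take values in $I$.

\begin{definition}
The population $\mathcal M$ is \emph{robust} if for every $I$ and $\delta>0$ there is $\eta>0$ such that every pair on $I$ with $E|S-S'|\leq\eta$ satisfies $E|h-h'|\leq\delta$. It is \emph{fragile} if there are $I$ and $\delta>0$ such that, for every $\eta>0$, some pair on $I$ satisfies
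\[
\max|S-S'|\leq\eta,\qquad \mu(S\neq S')\leq\eta,\qquad \mu(|h-h'|\geq\delta)\geq\delta.
\]
\end{definition}

Robustness covers shocks that are small \emph{or} rare. Fragility concerns shocks that are small \emph{and} rare, so it is stronger than a failure of robustness.

Since $\lambda e$ is $\kappa$-Lipschitz, $e(0)=E\pi$ and $0<c-h'<D$, every pair on $I$ satisfies
\[
|\xi|\leq\Big(\lambda E\pi+\frac{2\kappa D}{\min I}\Big)|S-S'|.
\]
To prove robustness, it therefore suffices to bound the price effect in terms of $E|\xi|$.

Let $k$ be the number of non-rational types in $\mathcal M$. Let $w$, the \emph{width} of $\mathcal M$, be the largest number of types in $\mathcal M$ none of which contains another.

\begin{proposition}\label{robust}
Suppose $k\geq3$ and $\kappa\leq k/(k-2)$. Then every pair satisfies
\[
E|h-h'|^{1+k/2}\leq(k+1)D^{k/2}\,E|\xi|.
\]
Consequently, $\mathcal M$ is robust.
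\end{proposition}

\begin{proof}
Let $p=k/2$ and $\rho=(p-1)/p=(k-2)/k$, so that $\rho\gamma\leq1$. Let $Y_M(\theta)$ and $B_M(\theta)$ be the values of $Y_C$ and $B_C$ at the cell of $M$ containing $\theta$. For each non-rational $M$, define
\[
Z_M=(B_M-v^*)\,\mathrm{sgn}(Y_M)\,|Y_M|^{p-1}.
\]
This is a function of $\theta_M$, and $|Z_M|\leq D^p$. Since $Y_M=E_Mx$, we have $E[Z_M(Y_M-x)]=0$. It thus suffices to show that in every state,
\begin{equation}\label{point}
\sum_MZ_M(Y_M-x)\geq|d|^{p+1}-(k+1)D^p|\xi|,
\end{equation}
where the sum runs over the non-rational types.

Suppose first that $d=0$, or that $C(\theta)$ belongs to the rational type. In the former case $x=\xi$. In the latter $d=\tau x$, so $(1+\gamma\tau)x=\xi$. Either way, $|d|\leq|x|\leq|\xi|$. As $Z_MY_M\geq0$, the left side of (\ref{point}) is at least $-kD^p|\xi|$. Also $|d|^{p+1}\leq D^p|\xi|$, so (\ref{point}) holds.

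Now suppose $d\neq0$ and $C(\theta)$ belongs to a non-rational type. By (\ref{x}), it is enough to prove
\begin{equation}\label{point2}
\sum_MZ_M(Y_M+\gamma d)\geq|d|^{p+1}.
\end{equation}
We treat $d>0$; the case $d<0$ is symmetric. By Lemma \ref{rank}, the type that owns $C(\theta)$ has $B_M=h$ and $Y_M\geq d$. Its term is at least $(h-v^*)(1+\gamma)d^p$. Any other type with $Y_M\geq0$ contributes a non-negative term. A type with $Y_M<0$ has $B_M=b'_M\leq h'$, so its term is at least
\[
-(h'-v^*)\max_{y\geq0}y^{p-1}(\gamma d-y)=-(h'-v^*)\frac{\rho^{p-1}\gamma^p}{p}\,d^p.
\]
There are at most $k-1$ such types. Since $(k-1)/p=1+\rho$ and $\rho\gamma\leq1$,
\[
(k-1)\frac{\rho^{p-1}\gamma^p}{p}=(\gamma+\rho\gamma)(\rho\gamma)^{p-1}\leq1+\gamma.
\]
The sum in (\ref{point2}) is therefore at least $(h-h')(1+\gamma)d^p\geq d^{p+1}$.
\end{proof}

We can think of $Z_M$ as a stake that type $M$ places on its own forecast error. Every such bet is fair, yet without a direct effect the bets would jointly win whenever the price moves, and never lose. The factor $B_M-v^*$ uses the ordering of bids, and it is what allows the proof to include the threshold itself.

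The next two results concern the way types are nested. Their proofs are in the Appendix.

\begin{proposition}\label{chains}
Suppose $w\leq2$. Then every pair satisfies
\[
E|h-h'|\leq|\mathcal M|(1+\kappa)^{|\mathcal M|}\,E|\xi|.
\]
Consequently, $\mathcal M$ is robust for every $\kappa$.
\end{proposition}

\begin{proposition}\label{fragile}
Suppose $w\geq3$ and $\kappa>w/(w-2)$. Then $\mathcal M$ is fragile.
\end{proposition}

The intuition for Proposition \ref{chains} is as follows. Within a nested group of types, entry in the states where a finer type buys partly offsets a disturbance, and coarser types respond only to what is left. The group's total response is thus smaller than the disturbance. Two groups pass a shrinking quantity back and forth. With three groups, each response can provoke two others.

Proposition \ref{fragile} holds for every $F$ and $\lambda$ that satisfy its inequality. It places no restriction on the overlaps among the $w$ models, or on the remaining types. In particular, rational consumers do not prevent contagion.

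\begin{corollary}\label{main}
$(i)$ Suppose no non-rational type contains another. Then $\mathcal M$ is robust if $(k-2)\kappa\leq k$, and fragile otherwise.

\noindent$(ii)$ A population is robust for all $F$ and $\lambda>0$ with finite $\kappa$ if and only if $w\leq2$.
\end{corollary}

\begin{proof}
In $(i)$, either $k\leq2$ and Proposition \ref{chains} applies, or $w=k\geq3$ and Propositions \ref{robust} and \ref{fragile} apply. For $(ii)$, combine Proposition \ref{chains} with Proposition \ref{fragile} for uniform $F$ and $\lambda>6$.
\end{proof}

For uniform $F$ and $k\geq3$, the condition in $(i)$ is $\lambda\leq2k/(k-2)$. For Pareto $F$ and $\lambda=1$, it is $k\leq2\alpha$. For instance, when $\alpha=2$, four non-nested types form a robust population and five form a fragile one. In the AS specification, $\kappa=\frac12$ and every population is robust.

\section{Adding a Cognitive Type}

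In this section $F$ is uniform on $[0,1]$ and $\lambda=1$, as in Section 4 of AS. The arrival of a new type acts like a shock. Where it bids up the price, quality falls. Each incumbent type that pools such a state with cheaper ones then bids less. There is one direct effect, and possibly one opposing effect for every non-rational incumbent.

\begin{proposition}\label{adding}
Let $F=U[0,1]$ and $\lambda=1$. Suppose a population that includes the rational type is expanded, and both equilibria are interior.

\noindent$(i)$ If the expanded population has at most four non-rational types, the expected price weakly rises.

\noindent$(ii)$ With five non-rational types, the expected price can strictly fall and ex-ante social surplus can strictly rise. This can occur with $\frac23D<S<D$, the parameter range that AS assume.
\end{proposition}

Part $(i)$ is proved in the Appendix.\bigskip

\begin{proof}[Proof of part $(ii)$]
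Take six states $T,O,P_1,\dots,P_4$. States $T$ and $O$ have probability $\frac1{26}$ each, and every $P_i$ has probability $\frac6{26}$. For $i\leq4$, the variable $\theta_i$ pools $O$ with $P_i$ and separates all other states. The variable $\theta_5$ pools only $T$ and $O$. The incumbents are $\{1\},\dots,\{4\}$ and the rational type. The entrant is $\{5\}$.

For small $\eta>0$, write
\[
S=\tfrac45D+\eta\hat s,\qquad \bar q=\tfrac35D+\eta\hat q,\qquad h=v^*+\tfrac35D+\eta\hat h.
\]
The cutoffs are then near $\frac12$, and (\ref{eq}) becomes $2\hat q+\hat h=\hat s$ with $\hat h=\max_ME_M\hat q$. Direct substitution verifies the following solutions:
\[
\begin{array}{lccc}
 & T & O & P_i\\
\hat s & 210 & 60 & 0\\
(\hat q,\hat h)\text{ before entry} & (70,70) & (20,20) & (-1,2)\\
(\hat q,\hat h)\text{ after entry} & (70,70) & (10,40) & (-\frac12,1)
\end{array}
\]
The expected price changes by $(20-24)\eta/26<0$.

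Surplus in a state is $\int_{(c-h)/S}^1(2\pi S-D)\,d\pi$. Its derivative with respect to $h$ is $[2(c-h)-D]/S$, which equals $-\frac14$ at $\eta=0$. Ex-ante surplus therefore changes by $\eta/26+O(\eta^2)>0$. By Lemma \ref{perturb}, both strict inequalities survive a perturbation to a non-degenerate environment.
\end{proof}

Proposition 7 in the September 2024 version of AS states that expanding a population that includes the rational type weakly lowers social surplus. Its proof compares the equilibrium with the rational-expectations benchmark, and that comparison stands. Part $(ii)$ shows that it does not extend to arbitrary expansions.

\section{Related Literature}

The closest paper is AS, from which we take the model. They note that the equations for different states are interdependent, and give a two-state example in which a new type moves quality in opposite directions. They prove uniqueness by contraction, and remark that it persists when $F$ is close to uniform. Proposition \ref{unique} dispenses with contraction for beneficial add-ons, and Corollary \ref{main} describes what happens beyond its range.

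Eyster and Piccione (2013) and Steiner and Stewart (2015) study how coarse models link asset prices across states. Their traders forecast the next period's price. The states over which a bid averages are then generally different from those in which it is submitted, whereas our ordering argument needs the two sets to coincide.

The descending procedure borrows its logic from Dijkstra (1959) and from the progressive-filling construction of max-min fair allocations (Bertsekas and Gallager (1992), Radunovi\'c and Le Boudec (2007)). The winning cell plays the role of a bottleneck link. Afek et al.\ (1999) observe that such allocations can be very sensitive to small errors.

Contagion through overlapping partitions goes back to Rubinstein (1989), and our ladder is in that tradition. Kajii and Morris (1997) bound the ex-ante reach of a rare event in games of incomplete information. Proposition \ref{robust} has a similar purpose. Here, however, the disturbance changes in size and sign as it moves, and the threshold comes from a trade-off between its size and its probability.

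A literature in probability theory bounds the maximum of several conditional expectations; see Burdzy and Pitman (2020), and Cichomski and Os\k{e}kowski (2022) for sharp $L^p$ constants. Those constants are at least one, so a contraction argument built on them cannot reach $\kappa\geq1$. Our bounds use the sign of the entry response. Finally, the proof of Proposition \ref{fragile} uses additive secret sharing, as in Ito et al.\ (1987).

\section{Conclusion}

With coarse consumers and beneficial add-ons, the force that dampens a shock within a state can amplify it across states. For non-nested types we found the exact point at which this makes contagion possible. When $3\leq w<k$, our results do not settle the range $k/(k-2)<\kappa\leq w/(w-2)$. We close with comments on two assumptions.\bigskip

\noindent\textit{Finitely many states}

\noindent The descending procedure needs a highest price. On a countable state space there may be none, and the contagion threshold becomes a threshold for uniqueness. Let $k\geq3$. The proof of Proposition \ref{robust} does not use finiteness, so (\ref{eq}) has at most one interior solution when $\kappa\leq k/(k-2)$. When $\kappa>k/(k-2)$, take the types $\{1\},\dots,\{k\}$ and the (degenerate) ladder with infinitely many rungs. Step 2 in the proof of Proposition \ref{fragile} then gives a continuum of interior solutions for a single $S$, one for each starting value in $[q_0,q_0+\zeta]$.\bigskip

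\noindent\textit{Coarse versus causal models}

\noindent AS extend their results to consumers with subjective causal models. Proposition \ref{unique} does not extend in this way. Let $F$ be uniform and $\lambda=16$. Take two binary variables, with probability $\frac18$ on each diagonal state and $\frac38$ on each of the others. The population consists of the rational type and the chain $\phi\leftarrow\theta_1\rightarrow\theta_2\rightarrow q$, whose forecast is $E_{\{1\}}E_{\{2\}}\bar q$.

Choose a nearly constant interior profile $\bar q$ that is lower on the diagonal, so that the chain type strictly wins there and the rational type strictly wins elsewhere. Let $h$ be the highest bid and $S=2\bar q+h-c$. The function $f=\mathbf 1_{(0,0)}-\mathbf 1_{(1,1)}$ satisfies $E_{\{1\}}E_{\{2\}}f=-f/8$ on the diagonal. For small $t$, replacing $\bar q$ by $\bar q+tf$ changes $h$ by $-2tf$ and leaves $S$ unchanged. This four-state market thus has a continuum of interior equilibria.

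\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Afek, Y., Y. Mansour and Z. Ostfeld (1999), ``Convergence Complexity of Optimistic Rate-Based Flow-Control Algorithms,'' \emph{Journal of Algorithms} 30.
\item Antler, Y. and R. Spiegler (2024), ``Competitive Markets with Imperfectly Discerning Consumers,'' arXiv:2409.14885.
\item Bertsekas, D. and R. Gallager (1992), \emph{Data Networks}, 2nd ed., Prentice Hall.
\item Burdzy, K. and J. Pitman (2020), ``Bounds on the Probability of Radically Different Opinions,'' \emph{Electronic Communications in Probability} 25.
\item Cichomski, S. and A. Os\k{e}kowski (2022), ``Doob's Estimate for Coherent Random Variables and Maximal Operators on Trees,'' arXiv:2211.02434.
\item Dijkstra, E. (1959), ``A Note on Two Problems in Connexion with Graphs,'' \emph{Numerische Mathematik} 1.
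\item Dilworth, R. (1950), ``A Decomposition Theorem for Partially Ordered Sets,'' \emph{Annals of Mathematics} 51.
\item Eyster, E. and M. Piccione (2013), ``An Approach to Asset Pricing under Incomplete and Diverse Perceptions,'' \emph{Econometrica} 81.
\item Ito, M., A. Saito and T. Nishizeki (1987), ``Secret Sharing Scheme Realizing General Access Structure,'' \emph{Proceedings of IEEE Globecom}.
\item Kajii, A. and S. Morris (1997), ``The Robustness of Equilibria to Incomplete Information,'' \emph{Econometrica} 65.
\item Radunovi\'c, B. and J.-Y. Le Boudec (2007), ``A Unified Framework for Max-Min and Min-Max Fairness with Applications,'' \emph{IEEE/ACM Transactions on Networking} 15.
\item Rubinstein, A. (1989), ``The Electronic Mail Game: Strategic Behavior under `Almost Common Knowledge',''  \emph{American Economic Review} 79.
\item Steiner, J. and C. Stewart (2015), ``Price Distortions under Coarse Reasoning with Frequent Trade,'' \emph{Journal of Economic Theory} 159.
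\end{list}

\section*{Appendix: Omitted Proofs}

We begin with the lemma that removes degeneracy from our examples.

\begin{lemma}\label{perturb}
Let $\lambda>0$, and suppose $h^\circ=v^*+\lambda Q(s^\circ,h^\circ)$ with $0<(c-h^\circ)/s^\circ<\bar\pi$. For every sufficiently short closed interval $I$ centered at $s^\circ$, the following hold for all populations and all environments, degenerate or not, in which $S$ takes values in $I$.

\noindent$(i)$ The solution of (\ref{eq}) is interior.

\noindent$(ii)$ If $(\mu_\nu,S_\nu)\to(\mu,S)$ on a fixed $\Theta$, the solutions converge on the support of $\mu$ to the solution for $(\mu,S)$.
\end{lemma}

\begin{proof}
Let $\omega=\max_{s\in I}\lambda|Q(s,h^\circ)-Q(s^\circ,h^\circ)|$. Let $\bar h$ be the highest price, and let $C$ be a cell that bids it. Then $h=\bar h$ throughout $C$. If $\bar h\geq h^\circ$, monotonicity of $Q$ gives
\[
\bar h\leq v^*+\lambda E(Q(S,h^\circ)\mid C)\leq h^\circ+\omega.
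\]
So $h\leq h^\circ+\omega$ everywhere. It follows that $v^*+\lambda\bar q\geq h^\circ-(1+\kappa)\omega$ everywhere, and the same lower bound holds for all bids and prices. Since $\omega\to0$ as $I$ shrinks, $(i)$ follows.

For $(ii)$, prices and add-ons are bounded along the sequence, and a cell that meets the support of $\mu$ has positive limiting probability. Every limit point of the solutions therefore solves (\ref{eq}) on that support. By Proposition \ref{unique}, there is only one such solution.
\end{proof}

\noindent{\large Proposition \ref{chains}}

\noindent Write $\|\cdot\|$ for the $L^1(\mu)$ norm. By Dilworth's (1950) theorem, a finite partially ordered set of width $w$ can be partitioned into $w$ chains. So $\mathcal M$ splits into two chains, one possibly empty. Apply Lemma \ref{rank} and write $\gamma d=f_1+f_2$, where $f_i$ is supported on the states for which $C(\theta)$ belongs to a type in chain $i$. Then $x=\xi-f_1-f_2$.

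List the first chain as $M_1\supset\cdots\supset M_\ell$, and put $E_j=E_{M_j}$. Let $A_j$ be the set of states for which $C(\theta)$ belongs to $M_j$. Define
\[
g_j=\gamma\tau\mathbf 1_{A_j},\qquad u_j=g_jE_jx,\qquad y_0=\xi-f_2,\qquad y_j=y_{j-1}-u_j.
\]
Then $0\leq g_j\leq\kappa$. The $u_j$ have disjoint supports and sum to $f_1$, so $x=y_j-\sum_{i>j}u_i$.

A cell $C$ of $M_j$ that meets $A_j$ cannot meet $A_i$ for $i>j$. Indeed, $C$ lies in a single cell $C'$ of $M_i$. Meeting $A_j$ requires $C$ to outrank $C'$, and meeting $A_i$ requires the reverse. Hence $E_jx=E_jy_j$ on $A_j$. It follows that $u_j=g_jE_jy_j$ and $E_jy_{j-1}=(1+E_jg_j)E_jy_j$. Therefore
\begin{equation}\label{split}
\|E_jy_{j-1}\|=\|E_jy_j\|+\|u_j\|,\qquad \|u_j\|\leq\kappa\|E_jy_j\|.
\end{equation}

Let $K_j=\|y_0\|-\sum_{i\leq j}\|u_i\|$. Conditional expectation does not increase the norm, and $E_j=E_jE_{j-1}$ for $j\geq2$. The equality in (\ref{split}) thus gives $\|E_jy_j\|\leq K_j$ by induction. The inequality then gives $K_{j-1}=K_j+\|u_j\|\leq(1+\kappa)K_j$. With $\Gamma=(1+\kappa)^{|\mathcal M|}$, we obtain
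\[
\|f_1\|=K_0-K_\ell\leq(1-1/\Gamma)(\|\xi\|+\|f_2\|).
\]
The same bound holds with the chains exchanged. Hence $\|f_1\|$ and $\|f_2\|$ are at most $(\Gamma-1)\|\xi\|$, and $\|y_0\|\leq\Gamma\|\xi\|$.

Finally, $|d|\leq|E_jy_j|$ on $A_j$, so $\|d\mathbf 1_{A_j}\|\leq K_j\leq\Gamma\|\xi\|$. Summing over the types in both chains completes the proof. $\blacksquare$\bigskip

\noindent{\large Proposition \ref{fragile}}

\noindent\textit{Step 1: A reference point.} The set $U=\{t\in(0,\bar\pi):\lambda e'(t)>w/(w-2)\}$ is open and non-empty. It contains a point $t^\circ$ with $e(t^\circ)\neq t^\circ e'(t^\circ)$. Otherwise $e(t)/t$, and hence $e'$, would be constant on a component of $U$. By continuity of $e'$, that component would be all of $(0,\bar\pi)$, contradicting $e(0)=E\pi>0$. Put
\[
s^\circ=\frac{D}{t^\circ+\lambda e(t^\circ)},\qquad q^\circ=s^\circ e(t^\circ),\qquad h^\circ=c-s^\circ t^\circ=v^*+\lambda q^\circ.
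\]

Near $(s^\circ,q^\circ)$, the price that induces the average add-on $q$ is $H(s,q)=c-s\,e^{-1}(q/s)$. This function is continuously differentiable. At the reference point, $H_q=-1/e'(t^\circ)$ and $H_s=e(t^\circ)/e'(t^\circ)-t^\circ\neq0$.

Let $\kappa^\circ=\lambda e'(t^\circ)$, so that $1/\kappa^\circ<1-2/w$. Choose $\beta\in(0,1)$ such that $a=1/(1+(w-1)\beta)$ satisfies $1/\kappa^\circ<1-2a$. Define $\Phi$ by
\begin{equation}\label{Phi}
H(s,q)=v^*+\lambda\left[aq+(1-a)\Phi(s,q)\right].
\end{equation}
At the reference point, $\Phi=q^\circ$, $\Phi_s\neq0$, and $\Phi_q=-(a+1/\kappa^\circ)/(1-a)\in(-1,0)$.

Choose $0<r_0<r<1$ and closed intervals $I,J$ centered at $s^\circ,q^\circ$, such that $-r\leq\Phi_q\leq-r_0$ on $I\times J$ and Lemma \ref{perturb} applies to $I$. The implicit function theorem gives a continuous $I$-valued function $\sigma$, defined near $(q^\circ,q^\circ)$, with
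\[
\Phi(\sigma(q,\tilde q),q)=\tilde q,\qquad \sigma(q^\circ,q^\circ)=s^\circ.
\]
Fix $\epsilon>0$ such that $J_0=[q^\circ-3\epsilon/a,\,q^\circ]$ lies in $J$ and $\sigma$ is defined on $J_0\times J_0$.\medskip

\noindent\textit{Step 2: Two sequences.} Let $\zeta=\epsilon r_0(1-r)/2$. For $j\geq0$, define
\[
q_j=q^\circ-\epsilon r^j,\qquad s_j=\sigma(q_j,q_{j+1}),\qquad q'_0=q_0+\zeta,\qquad q'_{j+1}=\Phi(s_j,q'_j).
\]
Since also $q_{j+1}=\Phi(s_j,q_j)$, induction gives $|q'_j-q_j|\leq\zeta r^j$ and $q'_j\in J_0$. Hence $q'_{j+1}-q'_j\geq r^j[\epsilon(1-r)-2\zeta]>0$. Both sequences start at or above $q^\circ-\epsilon$ and increase to $q^\circ$.\medskip

\noindent\textit{Step 3: The states.} Fix $L\geq1$ and mutually non-nested types $M_1,\dots,M_w\in\mathcal M$; these are necessarily non-empty. First draw a \emph{position}. With probability $a$ it is $*$. Otherwise it is $(j,i)$, with $0\leq j\leq L$ and $1\leq i\leq w$, with probability proportional to $\beta^j$. We call $j$ the rung. For $l=1,\dots,w$, define a signal
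\[
z_l(j,i)=\begin{cases}j&\text{if }i=l,\\ j-1&\text{if }i\neq l,\end{cases}\qquad z_l(*)=L+1.
\]
Any two signals reveal the rung, or reveal $*$. All the signals together reveal the position.

Identify the $L+3$ signal values with residues modulo $L+3$. Given the position, and independently for each $l$, draw \emph{shares} $(y_{l,m})_{m\in M_l}$ uniformly from the vectors of residues that sum to $z_l$. Let $\theta_m$ list the shares $y_{l,m}$ for all $l$ with $m\in M_l$. A variable that receives no share is an independent coin toss. The state $\theta$ determines the position.

Any proper subset of the shares of $z_l$ is uniformly distributed whatever the position. The full set reveals $z_l$, and its distribution depends on the position only through $z_l$. Therefore, the posterior of any type $M$ over positions is the posterior given the signals $z_l$ with $M_l\subseteq M$. In particular, $M_l$ learns exactly $z_l$. Call a type \emph{uninformed} if it contains no $M_l$.\medskip

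\noindent\textit{Step 4: Two solutions.} On rung $j$, set $\bar q=q_j$ and $\bar q'=q'_j$. For $j<L$, set $S=S'=s_j$. On rung $L$, set $S=\sigma(q_L,q_L)$ and $S'=\sigma(q'_L,q'_L)$. Let $\tilde q$ and $\tilde q'$ be the means of $\bar q$ and $\bar q'$ conditional on the position not being $*$. Then $|\tilde q-\tilde q'|\leq\zeta$.

At $*$, set $\bar q=q_*=q^\circ-2\epsilon/a$, $\bar q'=q'_*$ and $S=S'=s_*$, defined as follows. If $\mathcal M$ has no uninformed type, let $s_*=\sigma(q_*,q_*)$ and $q'_*=q_*$. Otherwise let $s_*=\sigma(q_*,\tilde q)$, and let $q'_*$ solve $\Phi(s_*,q'_*)=\tilde q'$. As $\Phi_q\leq-r_0$, there is such a solution with $|q'_*-q_*|\leq\zeta/r_0<\epsilon$. In both cases $q_*$ and $q'_*$ are below $q^\circ-\epsilon/a$. Hence
\[
q_*<E\bar q=aq_*+(1-a)\tilde q<q^\circ-\epsilon,
\]
and likewise for the primed profile.

We now compute the highest forecast of $\bar q$ at each position. At $(j,i)$, a type that learns only $z_i$ forecasts $aq_j+(1-a)q_{j+1}$ if $j<L$, and $q_L$ if $j=L$. A type that learns only some other signal puts all its weight on rungs $j-1$ and $j$. A type that learns two or more signals forecasts $q_j$, and an uninformed type forecasts less than $q_0$. So $M_i$ has the highest forecast. At $*$, the highest forecast is $aq_*+(1-a)\tilde q$ if there is an uninformed type, and $q_*$ otherwise.

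In each case, (\ref{Phi}) and the definition of $S$ show that the highest bid is $H(S,\bar q)$. Thus $h=H(S,\bar q)$ solves (\ref{eq}) for $S$. The same argument shows that $h'=H(S',\bar q')$ solves it for $S'$.\medskip

\noindent\textit{Step 5: Conclusion.} The functions $S$ and $S'$ differ only on rung $L$, whose probability is at most $\beta^L$. Their difference there tends to zero as $L\to\infty$, by continuity of $\sigma$. Rung $0$ has probability at least $(1-a)(1-\beta)$. The price difference there is $|H(s_0,q_0)-H(s_0,q_0+\zeta)|$, which is positive and independent of $L$. Let $\delta$ be half the smaller of these two numbers.

Given $\eta$, choose $L$ so that the size and the probability of the shock are both below $\eta/2$. Extend $S$ and $S'$ to the rest of the product space by the value $s^\circ$. Perturb $\mu$ to have full support, and perturb $S,S'$ to one-to-one $I$-valued functions that still agree outside rung $L$. By Lemma \ref{perturb}, a small enough perturbation gives a pair on $I$ that satisfies the three inequalities in the definition of fragility. $\blacksquare$\bigskip

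\noindent{\large Proposition \ref{adding}$(i)$}

\noindent Let unprimed variables refer to the expanded population and primed ones to the original. For a cell $C$ of a new type, define
\[
b'_C=\min\Big\{v^*+E(\bar q'\mid C),\ \min_Ch'\Big\}.
\]
Then $h'$ is the pointwise maximum of $b'_C$ over the cells of the expanded population, so Lemma \ref{rank} applies. Since $\bar q-\bar q'=-d/2$,
\begin{equation}\label{u}
Y_C+\tfrac12E(d\mid C)=u_C,
\end{equation}
where $u_C\geq0$ for new types and $u_C=0$ for incumbents.

Let $T_C=\sum_{\theta:\,C(\theta)=C}\mu(\theta)\tau(\theta)$, so that $T_C\leq\mu(C)$. Define weights $\chi_C$ from the lowest-ranked cell upward by
\begin{equation}\label{chi}
(2\mu(C)+T_C)\,\chi_C=\sum_{\theta:\,C(\theta)=C}\mu(\theta)\tau(\theta)\Big[1-\sum_{C'\ni\theta,\ C'\neq C}\chi_{C'}\Big].
\end{equation}
This is well defined because every $C'$ on the right ranks below $C$.

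We show by induction that $\chi_C\in[0,\frac13]$ for every cell $C$ of a non-rational type. If $C(\theta)=C$, the rational type's cell $\{\theta\}$ is highest-ranked in no state, so its weight is zero. At most three further cells contain $\theta$, each with weight in $[0,\frac13]$. The bracket in (\ref{chi}) is thus in $[0,1]$, and $0\leq\chi_C\leq T_C/(2\mu(C)+T_C)\leq\frac13$.

Move $T_C\chi_C$ to the right side of (\ref{chi}), multiply by $Y_C$, and sum over all cells. Using $d(\theta)=\tau(\theta)Y_{C(\theta)}$, we get
\[
2\sum_C\mu(C)\chi_CY_C=Ed-\sum_C\mu(C)\chi_CE(d\mid C).
\]
By (\ref{u}), $Ed=2\sum_C\mu(C)\chi_Cu_C$. The rational type is an incumbent, so its cells contribute zero. All other terms are non-negative, and hence $Ed\geq0$. $\blacksquare$

\end{document}
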